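# The Worst-Case Conditioning of Bounded-Size Subspace Correction with Multiple Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a positive definite matrix of order $n$ with $m$ independently weighted semidefinite penalties. A known joint-kernel criterion decides whether given correction spaces make exact additive subspace correction robust over all nonnegative weights. This paper asks how small the resulting condition number can be when the spaces are chosen freely, provided that they are independent of the weights and have dimension at most $d$. For fixed $m$ and $d$, the worst case over all operator families has exact order $n^{m-1}$. The lower bound, $\prod_{i=1}^{m-1}(n+i)/(d+i)$, holds for any number of spaces. It comes from mass forms on short intervals in a polynomial space. The upper bound uses one-dimensional spaces, which may be nonlocal and repeated. For fixed $m\ge2$, a worst-case bound independent of $n$ exists exactly when $d$ is at least a fixed fraction of $n$. No claim is made about a particular finite-element discretization.

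## 1 Introduction

Constrained and multiphysics problems lead to operators

$$A(\tau)=A_0+\sum_{j=1}^m\tau_jA_j,\qquad A_0\succ0,\quad A_j\succeq0,\quad \tau\in[0,\infty)^m. \tag{1}$$

A parameter-robust subspace-correction method fixes its correction spaces once and uses them for every $\tau$. Bhattacharjee [1] proved that the exact additive method has a condition number bounded over the orthant if and only if these spaces decompose every joint kernel of the penalties. That theorem concerns one finite-dimensional space, and [1] leaves uniformity of the constants under refinement open.

Spaces that meet the criterion always exist: take the lines spanned by a basis of the whole space and by a basis of each joint kernel. One may therefore hope that a careful choice also gives a bound independent of the dimension. With one penalty this is true, because the generalized eigenvectors of $(A_1,A_0)$ give condition number one.

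We show that it is false with two penalties, and we determine the size of the loss. Let $\mathsf K_m(n,d)$ be the best bound over the orthant that spaces of dimension at most $d$ can give, for the worst family (1) of order $n$.

**Contributions.** We prove four statements.

1. For all $m\ge1$ and $1\le d\le n$,
$$\mathsf K_m(n,d)\ge\prod_{i=1}^{m-1}\frac{n+i}{d+i}$$
(Theorem 6). The number, supports and overlap of the spaces are unrestricted.
2. There is a constant $C_m$ with $\mathsf K_m(n,1)\le C_mn^{m-1}$ (Theorem 12). Hence $\mathsf K_m(n,d)$ has exact order $n^{m-1}$ for fixed $m$ and $d$.
3. With fewer than $\binom{n+m-1}{m}\big/\binom{d+m-1}{m}$ spaces of dimension at most $d$, no bound depending only on $m$ and $n$ is possible. This remains true for arbitrary weight-dependent symmetric positive definite local solvers (Corollary 7).
4. For fixed $m$, the quantity $\mathsf K_m(n,d)$ is bounded by a polynomial in $n/d$ (Proposition 14). For $m\ge2$ it therefore stays bounded exactly when $d/n$ stays away from zero.

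Thus, for two penalties, there is a sequence of problems on which every correction system passes every joint-kernel test, while every system with bounded local dimension has a worst condition number growing at least linearly in $n$. No two-penalty problem forces faster growth.

Section 3 fixes the notation. Sections 4 and 5 prove the lower and upper bounds, and Section 6 treats explicit constants and larger spaces.

## 2 Related work

The spectral theory of additive subspace correction is classical [2, 3]. Hackbusch [4] showed that estimates for the individual components extend to all their nonnegative combinations. We use this idea for the overlap bound in Section 5. Kernel decompositions for one penalty go back to Schöberl [5] and to Lee, Wu, Xu and Zikatanov [6]. Lee and Park [7] recently obtained uniform multigrid estimates for a sum of two singular operators with one relative weight.

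The closest work is [1], which gives the multi-penalty criterion, the growth rate when it fails, and computable bounds for prescribed spaces. Here the spaces are the unknowns. Spectral coarse spaces [8] are also designed from the operator, but they depend on its coefficients and change with the weights.

The problem is a redundant, approximate form of simultaneous diagonalization. Wang and Jiang [9] study exact diagonalization of quadratic forms after perturbation or after adding dimensions. The difference between two norms and three or more is also familiar in interpolation theory [10]; see [11] for a recent gap between simultaneous $K$-closedness and common projections. We are not aware of earlier bounds on the growth of $\mathsf K_m(n,d)$ for $m\ge2$.

Several of our tools have precedents. Cauchy–Binet expansions underlie weight-independent bounds for least squares, which Forsgren and Sporre [12] extended to cones generated by semidefinite matrices. Speyer [13] showed that the logarithms of the coefficients of $\det(\sigma_0A_0+\sigma_1A_1+\sigma_2A_2)$ approximately form a hive. That picture suggested the count in Section 4. Bounding a Jacobian integral by the volume of a gradient image is the device of Passare and Rullgård [14], and our injectivity argument is of Gale–Nikaido type [15]. The versions needed here are proved below.

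## 3 The operator family and the design problem

Let $V=\mathbb R^n$, write $\|v\|_H^2=v^\top Hv$ for $H\succeq0$, and let $\preceq$ be the Löwner order. Norms without a subscript are Euclidean or spectral.

**Correction systems.** A *correction system* is a finite list $V_1,\dots,V_s$ of nonzero subspaces that span $V$. It does not depend on $\tau$, and repetitions are allowed. If the columns of $I_i$ form a basis of $V_i$, the exact additive preconditioner is

$$P(\tau)^{-1}=\sum_{i=1}^sI_i\big(I_i^\top A(\tau)I_i\big)^{-1}I_i^\top .$$

Thus $P^{-1}A=\sum_i\Pi_{V_i}$, where $\Pi_U$ is the $A(\tau)$-orthogonal projector onto $U$. In particular,

$$\frac1n\sum_i\dim V_i\le\lambda_{\max}(P^{-1}A)\le s. \tag{2}$$

If every $v$ has a decomposition $v=\sum_iv_i$ with $v_i\in V_i$ and $\sum_i\|v_i\|_A^2\le C\|v\|_A^2$, then $\lambda_{\min}(P^{-1}A)\ge1/C$ [1, Prop. 2].

With $\kappa=\lambda_{\max}/\lambda_{\min}$, define

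$$\mathsf K_m(n,d)=\sup_{A_0,\dots,A_m}\ \inf_{\substack{V_1,\dots,V_s\\ \dim V_i\le d}}\ \sup_{\tau\in[0,\infty)^m}\kappa\big(P(\tau)^{-1}A(\tau)\big).$$

The outer supremum is over all families (1) of order $n$. The infimum is over correction systems of any length.

**Proposition 1 (One penalty).** $\mathsf K_1(n,d)=1$.

*Proof.* Choose a basis that is orthogonal for both $A_0$ and $A_1$. It is orthogonal for every $A(\tau)$, so the projectors onto its lines sum to the identity. ∎

**Homogeneous weights.** For $\sigma=(\sigma_0,\dots,\sigma_m)$ write $A(\sigma)=\sum_{j=0}^m\sigma_jA_j$, and identify $\tau$ with $\sigma=(1,\tau)$. Multiplying $\sigma$ by a positive number does not change $P^{-1}A$.

Multi-indices have $m+1$ nonnegative entries, and $e_0,\dots,e_m$ are the unit multi-indices. The number of multi-indices $\gamma$ with $|\gamma|=k-1$ is

$$N(k)=\binom{k+m-1}{m},\qquad\text{so that}\qquad\frac{N(k)}k=\frac1{m!}\prod_{i=1}^{m-1}(k+i). \tag{3}$$

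**Lemma 2 (Determinant and adjugate coefficients).** Let $A_0,\dots,A_m\succ0$ have order $k$, and write

$$\det A(\sigma)=\sum_{|\alpha|=k}c_\alpha\sigma^\alpha,\qquad \operatorname{adj}A(\sigma)=\sum_{|\gamma|=k-1}M_\gamma\sigma^\gamma .$$

Then $c_\alpha>0$ and $M_\gamma\succeq0$. Every $v$ with $vv^\top\preceq M_\gamma$ satisfies

$$\|v\|_{A_j}^2\le c_{\gamma+e_j}\qquad(0\le j\le m). \tag{4}$$

Moreover, for nonzero $\sigma\ge0$,

$$A(\sigma)^{-1}\preceq\sum_{|\gamma|=k-1}\frac{M_\gamma}{\sum_j\sigma_jc_{\gamma+e_j}}. \tag{5}$$

*Proof.* Factor $A_j=\sum_{i=1}^ka_{ji}a_{ji}^\top$. A set $E$ of index pairs $(j,i)$ has *type* $\alpha$ if it contains $\alpha_j$ pairs with first entry $j$. Let $a_E$ be the matrix of the corresponding vectors. The Cauchy–Binet formula and the identity $\det(A+ff^\top)=\det A+f^\top(\operatorname{adj}A)f$ give

$$c_\alpha=\sum_{E\text{ of type }\alpha}(\det a_E)^2,\qquad f^\top M_\gamma f=\sum_{E\text{ of type }\gamma}(\det[a_E\ f])^2 .$$

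Hence $M_\gamma\succeq0$. For each $j$ the vectors $a_{ji}$ form a basis. An independent set of any type can therefore be built greedily, so $c_\alpha>0$.

If $f^\top A_j^{-1}f=1$, the factorization of $A_j$ can be chosen with $a_{j1}=f$. The nonzero terms of $f^\top M_\gamma f$ are then distinct terms of $c_{\gamma+e_j}$. Thus $M_\gamma\preceq c_{\gamma+e_j}A_j^{-1}$, which implies (4).

Finally, $\det A(\sigma)\ge\sigma^\gamma\sum_j\sigma_jc_{\gamma+e_j}$ for every $\gamma$. Inserting this into $A^{-1}=\operatorname{adj}A/\det A$ gives (5). ∎

## 4 How large the condition number must be

We construct $N(n)$ weight vectors, each with one direction that has to be corrected. A space of dimension $k$ will be able to serve at most $N(k)$ of them. In this section, $c$ and $C$ denote positive constants depending only on $m$ and $n$.

**Lemma 3 (Functionals bounded by a geometric mean).** In the setting of Lemma 2, suppose that

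$$(f^\top v)^2\le\prod_{j=0}^m\|v\|_{A_j}^{2/(m+1)}\qquad\text{for all }v. \tag{6}$$

If $\sigma>0$ and $\prod_j\sigma_j=1$, then

$$f^\top A(\sigma)^{-1}f\le\sum_{|\gamma|=k-1}\left(\frac{\min_j\sigma_jc_{\gamma+e_j}}{\max_j\sigma_jc_{\gamma+e_j}}\right)^{1/(m+1)} .$$

*Proof.* Fix $\gamma$ with $f^\top M_\gamma f>0$, and put $v=M_\gamma f/(f^\top M_\gamma f)^{1/2}$. The Cauchy–Schwarz inequality gives $vv^\top\preceq M_\gamma$. With $x_j=\sigma_jc_{\gamma+e_j}$, (4) and (6) yield

$$f^\top M_\gamma f=(f^\top v)^2\le\prod_jx_j^{1/(m+1)}\le\Big(\frac{\min_jx_j}{\max_jx_j}\Big)^{1/(m+1)}\sum_jx_j .$$

Now apply (5). ∎

**Example 4 (Regional mass forms on polynomials).** Let $V$ be the real polynomials of degree less than $n$, and let $0<\varepsilon\le1/4$. Define

$$\|p\|_{A_j}^2=\frac1{2\varepsilon}\int_{j-\varepsilon}^{j+\varepsilon}p(x)^2\,dx,\qquad 0\le j\le m.$$

All these forms are positive definite. Every joint kernel is zero, so every correction system satisfies the criterion of [1].

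For each of the $N(n)$ multi-indices $\beta$ with $|\beta|=n-1$, put

$$p_\beta(x)=\prod_{j=0}^m(x-j)^{\beta_j},\qquad \sigma^{(\beta)}_j=\varepsilon^{-2\beta_j+2(n-1)/(m+1)} .$$

The entries of $\sigma^{(\beta)}$ have product one.

**Lemma 5 (Capacity of one correction space).** In Example 4 there are vectors $x_\beta$, of unit $A(\sigma^{(\beta)})$-norm, with the following property. For a nonzero subspace $U$, let

$$w_\beta(U)=\|\Pi_Ux_\beta\|^2_{A(\sigma^{(\beta)})}\in[0,1],$$

with the projector taken at $\sigma^{(\beta)}$. Then $w_\beta(U)\le C\varepsilon^{2/(m+1)}$ for all but at most $N(\dim U)$ indices $\beta$.

*Proof.* Let $\ell(p)$ be the coefficient of $x^{n-1}$ in $p$. Suppose that $\ell(p)\ne0$, and let $r_1,\dots,r_{n-1}$ be the complex roots of $p$.

The polynomials $\prod_{i=1}^{n-1}(a_it+b_i)$ with $\max(|a_i|,|b_i|)=1$ form a compact set that does not contain zero. Their $L^2(-1,1)$ norms are therefore bounded below. Substituting $x=j+\varepsilon t$ gives

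$$\|p\|_{A_j}\ge c\,|\ell(p)|\prod_i\max(\varepsilon,|j-r_i|).$$

A root is at distance less than $1/2$ from at most one integer, so $\prod_j\max(\varepsilon,|j-r_i|)\ge2^{-m}\varepsilon$. Consequently,

$$\prod_j\|p\|_{A_j}\ge c\,\varepsilon^{n-1}|\ell(p)|^{m+1}.$$

Thus (6) holds for the functional $f^\top p=c_0\varepsilon^{(n-1)/(m+1)}\ell(p)$, with a suitable $c_0=c_0(m,n)>0$.

On the other hand, $\|p_\beta\|_{A_j}^2\le C\varepsilon^{2\beta_j}$, and hence

$$f^\top A(\sigma^{(\beta)})^{-1}f\ge\frac{(f^\top p_\beta)^2}{\|p_\beta\|^2_{A(\sigma^{(\beta)})}}\ge c. \tag{7}$$

Let $x_\beta$ be the normalization of $A(\sigma^{(\beta)})^{-1}f$. If $A_U$ and $f_U$ denote the restrictions to $U$ in some basis, then

$$w_\beta(U)=\frac{f_U^\top A_U(\sigma^{(\beta)})^{-1}f_U}{f^\top A(\sigma^{(\beta)})^{-1}f}. \tag{8}$$

Let $k=\dim U$, and let $c_\alpha$ be the coefficients of $\det A_U(\sigma)$. Say that $\gamma$, with $|\gamma|=k-1$, is *balanced at* $\beta$ if

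$$\max_j\sigma^{(\beta)}_jc_{\gamma+e_j}<\varepsilon^{-2}\min_j\sigma^{(\beta)}_jc_{\gamma+e_j}.$$

If $\beta\ne\beta'$, there are $j$ and $l$ with $\beta_j>\beta_j'$ and $\beta_l<\beta_l'$. The ratio $\sigma_j/\sigma_l$ then differs by a factor of at least $\varepsilon^{-4}$ between $\sigma^{(\beta)}$ and $\sigma^{(\beta')}$. Each $\gamma$ is therefore balanced at no more than one $\beta$.

It follows that all but at most $N(k)$ indices $\beta$ have no balanced $\gamma$. For those indices, Lemma 3 on $U$ bounds the numerator of (8) by $N(k)\varepsilon^{2/(m+1)}$. The denominator is bounded below by (7). ∎

**Theorem 6 (Lower bound for all correction systems).** In Example 4, every correction system with $\dim V_i\le d$ satisfies

$$\sup_\tau\kappa\big(P(\tau)^{-1}A(\tau)\big)\ge\frac1{1+C\varepsilon^{2/(m+1)}}\prod_{i=1}^{m-1}\frac{n+i}{d+i}.$$

Consequently,

$$\mathsf K_m(n,d)\ge\prod_{i=1}^{m-1}\frac{n+i}{d+i}\ge\frac1{m!}\Big(\frac nd\Big)^{m-1}. \tag{9}$$

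*Proof.* Put $d_i=\dim V_i$. Lemma 5 gives $\sum_\beta w_\beta(V_i)\le(1+\delta)N(d_i)$ with $\delta=C\varepsilon^{2/(m+1)}$. At $\sigma^{(\beta)}$, the Rayleigh quotient of $P^{-1}A$ at $x_\beta$ equals $\sum_iw_\beta(V_i)$.

Average over $\beta$, and use that $N(k)/k$ is nondecreasing. For some $\beta$ we obtain

$$\lambda_{\min}(P^{-1}A)\le\frac{1+\delta}{N(n)}\sum_iN(d_i)\le\frac{1+\delta}{N(n)}\,\frac{N(d)}d\sum_id_i .$$

At the same weights, (2) gives $\lambda_{\max}\ge\sum_id_i/n$. Dividing and using (3) proves the first claim.

The constant in $\delta$ does not depend on the correction system, so letting $\varepsilon\to0$ gives the first inequality in (9). The second follows from $d+i\le(i+1)d$. ∎

The proof exposes a conflict. Many spaces are needed to serve all the weights, and at any one weight all of them contribute to the trace. With too few spaces, changing the local solvers or applying the corrections successively does not help.

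**Corollary 7 (Too few spaces).** In Example 4, suppose that $\sum_iN(\dim V_i)<N(n)$. Then there is a weight $\sigma^{(\beta)}$ at which both of the following hold.

1. Every preconditioner $B=\sum_iI_iB_iI_i^\top$ with $B_i\succ0$ has $\kappa(BA)\ge c\,\varepsilon^{-2/(m+1)}$.
2. The successive error propagator satisfies $\|(I-\Pi_{V_s})\cdots(I-\Pi_{V_1})\|_A\ge1-C\varepsilon^{1/(m+1)}$.

*Proof.* By Lemma 5, some $\beta$ has $w_\beta(V_i)\le C\varepsilon^{2/(m+1)}$ for every $i$. Also $s<N(n)$.

Put $\Lambda=\lambda_{\max}(BA)$. From $I_iB_iI_i^\top\preceq B\preceq\Lambda A^{-1}$ we obtain $B_i\preceq\Lambda(I_i^\top AI_i)^{-1}$. The Rayleigh quotient of $BA$ at $x_\beta$ is therefore at most $\Lambda\sum_iw_\beta(V_i)$. This proves the first claim.

Each factor $I-\Pi_{V_i}$ is a contraction in the $A$-norm. By telescoping, their product moves $x_\beta$ by at most $\sum_iw_\beta(V_i)^{1/2}$. This proves the second claim. ∎

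## 5 Correction spaces of optimal order

We now construct one-dimensional spaces that attain the order in (9). Throughout this section $m\ge2$, and the constants $c$ and $C$ depend **only on $m$**. Until Section 5.4, all the matrices $A_j$ are positive definite.

For $y\in\mathbb R^{m+1}$, define

$$A_y=\sum_{j=0}^me^{y_j}A_j,\qquad X_j=e^{y_j}A_y^{-1/2}A_jA_y^{-1/2}.$$

Then $0\prec X_j\prec I$ and $\sum_jX_j=I$. A *cut* is a nonempty proper subset $S$ of $\{0,\dots,m\}$. Put

$$X_S=\sum_{j\in S}X_j,\qquad Y_S=X_S(I-X_S),\qquad t(y)=\min_S\operatorname{tr}\big(Y_S^{1/4}\big),$$

and abbreviate $Y_k=Y_{\{k\}}$.

Every function integrated with respect to $y$ below is unchanged when the same number is added to all coordinates. The symbol $\int dy$ denotes integration over $\{y_k=0\}\cong\mathbb R^m$. The value does not depend on $k$, because the change of coordinates is linear with determinant $\pm1$.

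### 5.1 A reproducing formula

Let

$$W(y)=\sum_\pi X_{\pi(0)}X_{\pi(1)}\cdots X_{\pi(m)},$$

where $\pi$ runs over the $\nu=(m+1)!$ permutations of $\{0,\dots,m\}$. This matrix is symmetric, but it need not be semidefinite.

**Lemma 8 (Reproducing formula).** For nonzero $\sigma\ge0$,

$$A(\sigma)^{-1}=\int\frac{A_y^{-1/2}\,W(y)\,A_y^{-1/2}}{\max_j\sigma_je^{-y_j}}\,dy, \tag{10}$$

and the integral converges absolutely.

*Proof.* For $F(x)=A(x)^{-1}$ we have

$$(-1)^{m+1}\partial_0\cdots\partial_mF=\sum_\pi FA_{\pi(0)}FA_{\pi(1)}\cdots FA_{\pi(m)}F .$$

On the nonnegative orthant, a derivative of $F$ of order $r$ is $O(\|x\|^{-r-1})$. Integrating in each variable therefore gives the absolutely convergent formula

$$F(\sigma)=\int_{x\ge\sigma}(-1)^{m+1}\partial_0\cdots\partial_mF(x)\,dx .$$

Substitute $x_j=re^{y_j}$ with $y_0=0$. Then $dx/\prod_jx_j=r^{-1}dr\,dy$, and the integrand multiplied by $\prod_jx_j$ equals $r^{-1}A_y^{-1/2}WA_y^{-1/2}$. The domain becomes $r\ge\max_j\sigma_je^{-y_j}$. Integration in $r$ gives (10). ∎

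### 5.2 Choosing the lines

The eigenvectors of $W$ with positive eigenvalues are natural correction directions. An eigenvector may, however, have almost no energy in one of the forms, and we would then lose control of its exact projector. A perturbation removes this difficulty.

We use two standard matrix inequalities [16]. If $0\preceq G\preceq H$, then $G^p\preceq H^p$ for $0<p\le1$ (Löwner–Heinz). Decreasingly ordered singular values satisfy $s_{i+j-1}(G+H)\le s_i(G)+s_j(H)$ (Weyl).

**Lemma 9 (Perturbed eigenvectors).** The eigenvalues $\lambda_i$ of $W(y)$ satisfy

$$\sum_i|\lambda_i|^{1/2}\le Ct(y). \tag{11}$$

If $Wu=\lambda u$ with $\lambda>0$ and $\|u\|=1$, there is a vector $z$ such that both vectors $v=u\pm z$ satisfy $0<\|v\|\le m+2$ and

$$\lambda\,\frac{vv^\top}{v^\top X_kv}\preceq C\lambda^{1/2}X_k^{-1}Y_k^{1/8}\qquad(0\le k\le m). \tag{12}$$

*Proof.* Let $T$ be one of the $\nu$ products in $W$, and let $S$ be a cut. Two adjacent factors of $T$ have indices on opposite sides of $S$. For $j\in S$ and $l\notin S$ we have $X_j\preceq X_S$ and $X_l\preceq I-X_S$. Hence $X_jX_l=G\,Y_S^{1/2}G'$ for some contractions $G$ and $G'$, and the same holds for its transpose. It follows that $s_i(T)\le s_i(Y_S)^{1/2}$. By Weyl's inequality,

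$$s_{\nu(i-1)+1}(W)\le\nu\,s_i(Y_S)^{1/2}. \tag{13}$$

Summing square roots in groups of $\nu$ proves (11).

Next, suppose that $T$ begins with $X_aX_b$. Then

$$TT^\top\preceq X_aX_bX_a\preceq X_a(I-X_a)X_a\preceq Y_a\preceq I-X_k\qquad\text{for every }k.$$

For $k\ne a$, the last step uses $Y_a\preceq X_a\preceq I-X_k$. Since $u=Wu/\lambda$, we obtain

$$\|(I-X_k)^{-1/2}u\|\le\nu/\lambda\qquad\text{for every }k. \tag{14}$$

By (13), $\|Y_j\|\ge\lambda^2/\nu^2$ for every $j$. Thus $X_j$ has a unit eigenvector $g_j$ whose eigenvalue lies in $[\lambda^2/\nu^2,\,1-\lambda^2/\nu^2]$. Both $X_j$ and $I-X_j$ dominate $(\lambda/\nu)^2g_jg_j^\top$. Since $I-X_k\succeq X_j$ for $k\ne j$, each $g_j$ also satisfies (14).

Let $z=\sum_j\xi_jg_j$, with independent $\xi_j$ uniform on $[-1,1]$, and put $c_1=1/(4m+4)$. For each $k$ and each sign, conditioning on the variables other than $\xi_k$ shows that

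$$\Pr\big(|g_k^\top(u\pm z)|<c_1\big)\le c_1 .$$

These $2(m+1)$ events have total probability at most $1/2$. Fix a $z$ that avoids them all. Both vectors $v=u\pm z$ then satisfy

$$\|v\|\le m+2,\qquad v^\top X_kv\ge c\lambda^2,\qquad vv^\top\preceq C\lambda^{-2}(I-X_k).$$

The matrix $R=X_k^{1/2}vv^\top X_k^{1/2}/(v^\top X_kv)$ is an orthogonal projector, and these bounds give $R\preceq C\lambda^{-4}Y_k$. By the Löwner–Heinz inequality,

$$R=R^{1/8}\preceq C\lambda^{-1/2}Y_k^{1/8}.$$

Multiplying by $\lambda$, and by $X_k^{-1/2}$ on both sides, gives (12). ∎

### 5.3 Counting the overlap

The next lemma is the only source of dimension dependence. We bound the integrand by Jacobians of injective maps. One coordinate of each map measures the direction being tested, and the other $m-1$ coordinates range over $[0,n]$.

**Lemma 10 (Overlap integral).** For $0\le k\le m$,

$$\int t(y)\,e^{y_k}A_y^{-1/2}X_k^{-1}Y_k^{1/8}A_y^{-1/2}\,dy\preceq Cn^{m-1}A_k^{-1}. \tag{15}$$

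*Proof.* By symmetry take $k=0$, and integrate over $y_0=0$. Put $\varphi(u)=e^u/(1+e^u)^2$, so that $\varphi(u)\le e^{-|u|}$.

*Step 1: a slowly varying majorant of $t$.* Let $a=1/(16m^2)$, and let $\rho$ be the probability density on $\mathbb R^{m+1}$ proportional to $e^{-a\|z\|_1}$. Define the convolutions

$$\alpha_j=\rho*\operatorname{tr}X_j\in[0,n],\qquad h_{jl}=\rho*\operatorname{tr}(X_jX_l)>0\quad(j\ne l).$$

Differentiation gives $\partial_l\operatorname{tr}X_j=\delta_{jl}\operatorname{tr}X_j-\operatorname{tr}(X_jX_l)$. These derivatives are bounded and continuous, so

$$\partial_l\alpha_j=-h_{jl}\quad(l\ne j),\qquad \partial_j\alpha_j=\sum_{l\ne j}h_{jl}. \tag{16}$$

For a cut $S$, set $h(S)=\sum_{j\in S,\,l\notin S}h_{jl}=\rho*\operatorname{tr}Y_S$, and let $H=\min_Sh(S)$. The form of $\rho$ implies

$$H(y)\le e^{a\|z\|_1}H(y+z). \tag{17}$$

Let $e^{u_i(y)}$ be the ordered eigenvalues of the pencil $\big(\sum_{j\in S}e^{y_j}A_j,\ \sum_{j\notin S}e^{y_j}A_j\big)$. The eigenvalues of $Y_S$ are $\varphi(u_i(y))$. Let $\mathbf 1_S$ be the indicator vector of $S$.

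For $z$ in the box $-u_i(y)\mathbf 1_S+[-1,1]^{m+1}$, the min–max principle gives $|u_i(y+z)|\le2$. On that box,

$$\rho(z)\ge ce^{-am|u_i(y)|}\ge c\,\varphi(u_i(y))^{am}.$$

Integrating the $i$th term of $\operatorname{tr}Y_S$ over its own box therefore yields $h(S)\ge c\operatorname{tr}(Y_S^{am})$.

Now take a cut that attains $H$. Since $m-1\ge1$, $am(m-1)\le1/4$ and $Y_S\preceq I$,

$$H^{m-1}\ge c\operatorname{tr}\big(Y_S^{am(m-1)}\big)\ge c\operatorname{tr}\big(Y_S^{1/4}\big)\ge c\,t. \tag{18}$$

*Step 2: removal of the fractional power.* Let $\mathbf 1'=(0,1,\dots,1)$ and

$$D(y)=A_y^{-1}(A_y-A_0)A_y^{-1}.$$

For fixed $y$, choose $Q$ with $Q^\top A_0Q=I$ and $Q^\top(A_y-A_0)Q=\operatorname{diag}(e^{b_i})$. Then

$$A_y^{-1/2}X_0^{-1}Y_0^{1/8}A_y^{-1/2}=Q\operatorname{diag}\big(\varphi(b_i)^{1/8}\big)Q^\top,$$

$$D(y+r\mathbf 1')=Q\operatorname{diag}\big(\varphi(b_i+r)\big)Q^\top .$$

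Restricting the integral to $|r+b|\le1$ shows that

$$\varphi(b)^{1/8}\le C\int_{\mathbb R}e^{-|r|/8}\varphi(b+r)\,dr .$$

By (17) and (18), $t(y)\le Ce^{|r|/16}H(y+r\mathbf 1')^{m-1}$. Combine these bounds, translate $y$, and integrate $e^{-|r|/16}$ in $r$. The left side of (15) is then at most

$$C\int H(y)^{m-1}D(y)\,dy. \tag{19}$$

*Step 3: a Jacobian bound.* Fix $f\ne0$ and put $g(y)=f^\top A_y^{-1}f$. Then

$$0<g\le f^\top A_0^{-1}f,\qquad -\partial_lg>0\quad(1\le l\le m),\qquad -\sum_{l=1}^m\partial_lg=f^\top Df .$$

Let $L=(\partial_l\alpha_j)_{1\le j,l\le m}$. For nonzero $z\in\mathbb R^m$, extended by $z_0=0$, (16) gives

$$z^\top Lz=\sum_{0\le j<l\le m}h_{jl}(z_j-z_l)^2.$$

When $z_0,\dots,z_m$ are sorted, some consecutive gap is at least $\|z\|_\infty/m$, and this gap defines a cut. Hence $L\succeq m^{-3}HI$.

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. All cofactors of $L$ are therefore nonnegative. Each diagonal cofactor is at least $(m^{-3}H)^{m-1}$.

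For $1\le l\le m$, let $\Phi_l:\mathbb R^m\to\mathbb R^m$ be the map $(\alpha_1,\dots,\alpha_m)$ with its $l$th component replaced by $-g$. Expansion along row $l$ gives

$$\det\Phi_l'=\sum_{j=1}^m(-\partial_jg)\operatorname{cof}_{lj}(L)\ge c\,H^{m-1}(-\partial_lg). \tag{20}$$

*Step 4: injectivity.* Suppose that $\Phi_l(y)=\Phi_l(y+z)$, with $z_0=0$. Let $\bar h_{ji}>0$ be the average of $h_{ji}$ over the segment from $y$ to $y+z$. By (16),

$$\sum_{i\ne j}\bar h_{ji}(z_j-z_i)=0\qquad\text{for }j\notin\{0,l\}.$$

If the maximum or minimum of $z$ occurs at such an index $j$, all coordinates of $z$ are equal. In every case, then, all coordinates lie between $z_0=0$ and $z_l$. In particular, $z\ge0$ or $z\le0$. Since $g$ is strictly decreasing in each variable and $g(y)=g(y+z)$, we conclude that $z=0$.

Thus $\Phi_l$ is injective, and its image lies in a box of volume $n^{m-1}f^\top A_0^{-1}f$. The change-of-variables formula and (20) give

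$$\int H^{m-1}f^\top Df\,dy\le C\sum_{l=1}^m\int\det\Phi_l'\,dy\le Cn^{m-1}f^\top A_0^{-1}f .$$

Together with (19), this proves (15). ∎

### 5.4 A finite correction system

We return to general families (1). For a measure $\mu$ on the lines of $V$, write

$$B_\mu(\sigma)=\int\frac{vv^\top}{\|v\|_{A(\sigma)}^2}\,d\mu,\qquad\text{so that}\qquad B_\mu(\sigma)A(\sigma)=\int\Pi_{\operatorname{span}v}\,d\mu .$$

**Lemma 11 (Discretization).** Suppose that $\mu$ is finite and that

$$A(\tau)^{-1}\preceq B_\mu(\tau)\preceq qA(\tau)^{-1}\qquad\text{for all }\tau\in[0,\infty)^m. \tag{21}$$

Then some correction system of lines has condition number at most $2q+1$ on the whole orthant.

*Proof.* Let $|\mu|$ be the total mass, and put $\eta=1/(2|\mu|+2)$. For $w\ne0$, let $O_w$ be the compact set of lines spanned by vectors $v$ with

$$\|v-w\|_{A_j}\le\eta\|w\|_{A_j}\qquad(0\le j\le m).$$

Such vectors satisfy the same inequality in every $A(\tau)$-norm. The projectors onto $v$ and $w$ therefore differ by at most $\eta$ in that norm.

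Classify the lines by the set $\{j:A_jv=0\}$. There are finitely many classes, and $O_w$ contains a relative neighborhood of $\operatorname{span}w$ in its class. Hence countably many sets $O_w$ cover all lines.

Make these sets disjoint and move the mass of each to its line $\operatorname{span}w$. Then approximate the resulting atomic measure, within $\eta$ in total variation, by finitely many atoms of rational mass. The integral of the projectors changes by at most $\eta(|\mu|+1)=1/2$, for every $\tau$. Its spectrum thus lies in $[1/2,\,q+1/2]$. Clear denominators and repeat each line accordingly. ∎

**Theorem 12 (Matching upper bound).** For every $m\ge1$ there is a constant $C_m$ such that

$$\mathsf K_m(n,1)\le C_mn^{m-1}\qquad\text{for all }n.$$

Consequently, for $1\le d\le n$,

$$\frac{n^{m-1}}{m!\,d^{m-1}}\le\mathsf K_m(n,d)\le C_mn^{m-1}.$$

*Proof.* Proposition 1 covers $m=1$. Let $m\ge2$, and first assume that all $A_j$ are positive definite.

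For each $y$, choose orthonormal eigenvectors $u_i$ of $W(y)$. For each $\lambda_i>0$, choose $z_i$ as in Lemma 9 and put

$$v_i^\pm=A_y^{-1/2}(u_i\pm z_i).$$

All the conditions on these choices are semialgebraic in $(e^{y_j})_j$. Semialgebraic selection therefore makes the choices Borel in $y$. Define

$$\mu=\frac{(m+2)^2}2\int\sum_{i:\lambda_i>0}\lambda_i\big(\delta_{\operatorname{span}v_i^+}+\delta_{\operatorname{span}v_i^-}\big)\,dy .$$

*The lower spectral bound.* We have

$$A_y^{-1/2}WA_y^{-1/2}\preceq\frac12\sum_{i:\lambda_i>0}\lambda_i\big(v_i^+v_i^{+\top}+v_i^-v_i^{-\top}\big)$$

and

$$\|v_i^\pm\|_{A(\sigma)}^2\le(m+2)^2\max_j\sigma_je^{-y_j}.$$

Lemma 8 therefore gives $A(\sigma)^{-1}\preceq B_\mu(\sigma)$.

*The upper spectral bound.* Note that $\|v_i^\pm\|_{A_k}^2=e^{-y_k}(u_i\pm z_i)^\top X_k(u_i\pm z_i)$. Combining (11), (12) and (15) gives

$$B_\mu(e_k)\preceq qA_k^{-1}\quad(0\le k\le m),\qquad q=Cn^{m-1}. \tag{22}$$

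In particular, $|\mu|=\operatorname{tr}\big(A_0B_\mu(e_0)\big)\le qn$.

To extend (22) to a general $\sigma$, fix $f$ and put

$$\psi(v)=\frac{f^\top v}{\|v\|_{A(\sigma)}^2},\qquad x=B_\mu(\sigma)f=\int\psi(v)\,v\,d\mu .$$

The Cauchy–Schwarz inequality and (22) give

$$\|x\|_{A_k}^4=\Big(\int\psi(v)\,v^\top A_kx\,d\mu\Big)^2\le q\,\|x\|_{A_k}^2\int\psi(v)^2\|v\|_{A_k}^2\,d\mu .$$

Cancel $\|x\|_{A_k}^2$, multiply by $\sigma_k$, and sum over $k$. The result is $\|x\|_{A(\sigma)}^2\le q\,f^\top x$. Since $(f^\top x)^2\le(f^\top A(\sigma)^{-1}f)\,\|x\|_{A(\sigma)}^2$, we obtain $f^\top x\le q\,f^\top A(\sigma)^{-1}f$. Thus (21) holds.

*Semidefinite penalties.* Apply the construction to the penalties $A_j+\delta A_0$ with $\delta>0$. The resulting measures have mass at most $qn$ on the compact space of lines. A sequence of them therefore converges weakly as $\delta\to0$. For each fixed $\tau$, the integrands in $B_\mu(\tau)$ converge uniformly, because $A(\tau)\succ0$. Hence the limit measure satisfies (21).

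Lemma 11 now gives $\mathsf K_m(n,1)\le2q+1$. The two-sided estimate follows from Theorem 6 and from $\mathsf K_m(n,d)\le\mathsf K_m(n,1)$. ∎

## 6 Explicit constants and larger spaces

Theorem 12 neither tracks its dependence on $m$ nor benefits from large $d$. Two simpler constructions address these points.

In both, the number of spaces is bounded in terms of $m$, $n$ and $d$, so it suffices to treat positive definite penalties. Indeed, apply the construction to $A_j+\delta A_0$ and choose a sequence $\delta\to0$ along which the number and dimensions of the spaces are constant and the spaces converge. For each $\tau$ the projectors converge, so the two-sided spectral bounds persist.

**Proposition 13 (Bounds uniform in the number of penalties).** For all $m$ and $n$,

$$\frac1n\binom{n+m-1}m\le\mathsf K_m(n,1)\le n\binom{n+m-1}m .$$

The upper bound is achieved with at most $nN(n)$ lines. In particular, $\mathsf K_n(n,1)=4^{n+O(\log n)}$.

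*Proof.* The lower bound is (9) with $d=1$.

For the upper bound, write each $M_\gamma$ of Lemma 2 as a sum of at most $n$ nonzero matrices $vv^\top$, and use all the lines $\operatorname{span}v$. By (4), $\|v\|_{A(\sigma)}^2\le\sum_j\sigma_jc_{\gamma+e_j}$. Hence (5) gives $A(\sigma)^{-1}\preceq P(\sigma)^{-1}$. By (2), $\lambda_{\max}\le nN(n)$. ∎

Together with Corollary 7, this shows that the worst-case number of lines needed for a bound depending only on $m$ and $n$ lies between $N(n)$ and $nN(n)$.

**Proposition 14 (A bound in terms of $n/d$).** With $b_m=2(m+1)\log\big((m+3)(6m+8)\big)$,

$$\mathsf K_m(n,d)\le(en/d)^{b_m}\qquad(1\le d\le n).$$

*Proof.* Put $\eta=1/(2m+2)$. We first split a space $U$ of dimension $k\ge2$, with all forms restricted to $U$.

The function $\log\det A_y$ is at least $k\max_jy_j$ minus a constant. It therefore attains a minimum on the hyperplane $\sum_jy_j=0$. At the minimizer its partial derivatives are equal, so

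$$\operatorname{tr}\big(A_y^{-1}e^{y_j}A_j\big)=\frac k{m+1}=2\eta k\qquad\text{for every }j.$$

Let $U_j$ be spanned by the eigenvectors of the pencil $(e^{y_j}A_j,A_y)$ with eigenvalue at most $\eta$. The eigenvalues lie in $[0,1]$ and sum to $2\eta k$, so at least $\eta k$ of them exceed $\eta$. Thus $\dim U_j\le(1-\eta)k$.

Also choose an $A_y$-orthogonal splitting $U=U'\oplus U''$ with dimensions $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. Both dimensions are at most $(1-\eta)k$.

Given $v\in U$, choose $j$ to minimize $e^{y_j}\|v\|_{A_j}^2$. Write $v=u+r$, where $u$ is the $A_y$-orthogonal projection onto $U_j$, and split $r=r'+r''$ with $r'\in U'$ and $r''\in U''$. For every $l$,

$$\|r'\|_{A_y}^2+\|r''\|_{A_y}^2=\|r\|_{A_y}^2\le\eta^{-1}e^{y_j}\|v\|_{A_j}^2\le\eta^{-1}e^{y_l}\|v\|_{A_l}^2 .$$

Using $e^{y_l}A_l\preceq A_y$ and $\|u\|_{A_l}^2\le2\|v\|_{A_l}^2+2\|r\|_{A_l}^2$, we obtain

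$$\|u\|_{A_l}^2+\|r'\|_{A_l}^2+\|r''\|_{A_l}^2\le(2+3/\eta)\|v\|_{A_l}^2=(6m+8)\|v\|_{A_l}^2 .$$

So $U$ is replaced by $m+3$ smaller spaces, and each vector has a decomposition that is stable in all the energies at once.

Starting from $V$, repeat this step on every space of dimension greater than $d$, and discard zero spaces. The process ends within $p=\lceil\eta^{-1}\log(n/d)\rceil$ rounds. The final system has at most $(m+3)^p$ spaces, and $\lambda_{\min}\ge(6m+8)^{-p}$ for every $\tau$. The claim follows from (2) and $p\le\eta^{-1}\log(en/d)$. ∎

**Corollary 15 (Threshold for dimension independence).** Fix $m\ge2$, and let $1\le d_n\le n$. Then $\sup_n\mathsf K_m(n,d_n)<\infty$ if and only if $\inf_nd_n/n>0$.

*Proof.* Combine (9) with Proposition 14. ∎

## 7 Conclusion

The joint-kernel criterion guarantees a finite condition number over the parameter orthant. With two or more penalties and correction spaces of bounded dimension, that guarantee cannot in general be made independent of the problem size, however the spaces are chosen. For fixed $m$ and $d$, the best general guarantee for exact additive correction has order $n^{m-1}$. A dimension-independent guarantee requires local problems whose size is a fixed fraction of the global one.

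A mesh-uniform theorem for several penalties and small, weight-independent spaces must therefore use structure of the discretization beyond the algebraic form (1).

**Limitations and future work.** In the lower bound, the interval length is chosen small in terms of $m$ and $n$, and the weights range from $\varepsilon^{2(n-1)}$ to $\varepsilon^{-2(n-1)}$. The bound does not address a fixed range of weights or the Scott–Vogelius problems of [1]. The upper bounds are existence results. Their spaces need not be local, and Theorem 12 does not bound the number of repetitions. For $d$ growing with $n$, a gap remains between the exponents $m-1$ and $b_m$. Whether $\mathsf K_m(n,d)\le C_m(n/d)^{m-1}$ holds for all $d$ is open.
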